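\documentclass{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{dsfont}
\usepackage{hyperref}

\renewcommand{\subset}{\subseteq}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cost}{\mathfrak{c}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\ball}{\mathrm{B}}
\newcommand{\asto}{\xrightarrow{n\to\infty}_{\mathsf{a.s.}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\outerlim}{lim\,\overline{sup}}
\setlist[enumerate]{label=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
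\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}[theorem]{Assumptions}

\begin{document}
\title{Exact Strong Laws of Large Numbers for Generalized Fréchet Mean Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An empirical generalized Fréchet mean minimizes $q\mapsto\frac1n\sum_{i=1}^n\cost(Y_i,q)$ over a metric space. Strong laws for these minimizers are usually derived from compactness, continuity, and integrable bounds on the cost $\cost$. For independent and identically distributed data, we replace these hypotheses by a criterion that is necessary and sufficient. The absorption time of an observation is the number of further observations needed to neutralize it with probability $0.999$. We show that the near-minimizers and the minimal values converge almost surely if and only if the corresponding absorption times have finite expectation. Only measurability is assumed, and the expected cost need not exist. For costs $H(d(y,q))$ and $d(y,q)^\alpha$, we deduce strong laws under a weaker moment condition than the known ones, a converse in length spaces, and an integral test for consistency when no population objective exists.
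\end{abstract}

\section{Fréchet Mean Sets and Absorption Times}\label{sec:intro}

The mean of independent copies $Y_1,\dots,Y_n$ of a real random variable $Y$ minimizes $q\mapsto\frac1n\sum_{i=1}^n(Y_i-q)^2$. By Kolmogorov's theorem, it converges almost surely to a finite limit if and only if $\E[|Y|]<\infty$. This moment can be read as a waiting time. An observation at distance $x$ from the center moves the mean of a sample of size $k$ by about $x/k$, so about $x/\delta$ further observations bring its effect below $\delta$. The strong law holds exactly when this number has finite expectation. We show that, in this form, Kolmogorov's theorem extends to arbitrary cost functions.

We work in the framework of \cite{schoetz22}. It consists of a metric space $(\Q,d)$, a measurable space $\Y$, and a \emph{cost function} $\cost\colon\Y\times\Q\to\R$. Throughout, $Y,Y_1,Y_2,\dots$ are independent and identically distributed in $\Y$. A \emph{relaxation sequence} is a deterministic sequence $\epsilon_n\geq0$ that tends to $0$. The empirical objective and the \emph{empirical $\cost$-Fréchet mean set} are
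\begin{equation*}
F_n(q):=\frac1n\sum_{i=1}^n\cost(Y_i,q),\qquad M_n:=\{q\in\Q\mid F_n(q)\leq\inf F_n+\epsilon_n\}.
\end{equation*}
If $F(q):=\E[\cost(Y,q)]$ exists, the natural target of $M_n$ is $M=\argmin F$. Given a point $m$ of the target, we also consider the larger set
\begin{equation*}
W_n:=\{q\in\Q\mid F_n(q)\leq F_n(m)+\epsilon_n\}\supseteq M_n.
\end{equation*}
Convergence of $W_n$ is consistency in the style of \cite{wald49}: every point that fits the data about as well as $m$ must be close to the target.

As in \cite{schoetz22}, we take the measurability of $\cost(\cdot,q)$ and of the infima over $q$ that occur below for granted. The latter follows from the former if $\Q$ is separable and $\cost$ is continuous in $q$. We write $\ball_\delta(q)$ for open balls and $x_+=\max(x,0)$.

\begin{definition}
For subsets $B,B',B_n$ of $\Q$, the \emph{outer limit} and the \emph{one-sided Hausdorff distance} are
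\begin{equation*}
\outerlim_{n\to\infty}B_n:=\bigcap_{n\in\N}\overline{\bigcup_{k\geq n}B_k},\qquad d_\subset(B,B'):=\sup_{q\in B}d(q,B'),
\end{equation*}
where $d(q,B')=\inf_{p\in B'}d(q,p)$ and $d_\subset(\emptyset,B')=0$.
\end{definition}

\begin{definition}\label{def:absorption}
Set $\theta:=10^{-3}$. Let $A\subset\Q$ and $t\in\R$.
\begin{enumerate}
\item A sample $(y_1,\dots,y_n)$ is \emph{$(A,t)$-low} if $\frac1n\sum_{i=1}^n\cost(y_i,q)<t$ for some $q\in A$.
\item The \emph{absorption time} of $y\in\Y$ is
\begin{equation*}
N_{A,t}(y):=\min\bigl\{k\in\N_0\bigm|\Pr\bigl((y,Y_1,\dots,Y_k)\text{ is $(A,t)$-low}\bigr)\leq\theta\bigr\},
\end{equation*}
with $\min\emptyset=\infty$.
\item The \emph{last low time} is $L_{A,t}:=\sup\{n\in\N\mid\inf_AF_n<t\}$, with $\sup\emptyset=0$.
\end{enumerate}
\end{definition}

Our main result, Theorem~\ref{thm:main}, states that, for every cost function and every distribution,
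\begin{equation}\label{eq:main}
L_{A,t}<\infty\ \text{almost surely}\quad\Longleftrightarrow\quad\E[N_{A,t}(Y)]<\infty.
\end{equation}
To verify the right-hand side, one has to exhibit, for each $y$, a single sample size at which a probability is at most $\theta$. No decay of probabilities, covering of $A$, or envelope function is required. Taking for $A$ the complement of a neighborhood of $M$ yields an exact criterion for convergence in one-sided Hausdorff distance (Theorem~\ref{thm:haus}). Taking small balls identifies the outer limit (Theorem~\ref{thm:outer}).

\begin{remark}
Our criteria concern convergence for every relaxation sequence. Without any assumption, they are exact for $W_n$, and for $M_n$ together with the minimal values $\inf F_n$. For $M_n$ alone, the criterion for $W_n$ is always sufficient. We prove its necessity only under the local conditions of Corollary~\ref{cor:exact}.
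\end{remark}

Strong laws for Fréchet mean sets go back to \cite{ziezold77,sverdrup81,bhattacharya03}; see also \cite{huckemann11,evans24}.
For general costs, \cite[Theorems 3.2 and 3.5]{schoetz22} assumes a Polish space, lower semi-continuity, and integrable bounds. For the one-sided Hausdorff distance, it adds coercivity and a Heine--Borel condition. Theorems~\ref{thm:outer} and \ref{thm:haus} are exact counterparts of these two results.
\cite{park23} allows random domains of minimization, which we do not treat, and assumes locally integrable envelopes.
For the cost $d^\alpha$ with $\alpha>1$, \cite[Corollary 5.1]{schoetz22} requires a moment of order $\alpha-1$. \cite{jaffe24} keeps this moment and admits infinite-dimensional spaces that carry a suitable weak convergence.
For convex $H$ on Heine--Borel spaces, \cite[Theorem 3.3]{aveni24} needs no doubling condition and asks that $H(d(Y,o)+r)-H(d(Y,o))$ be integrable for all $r>0$. That work also treats uniformity in $H$.
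For a fixed loss, Theorem~\ref{thm:pull} weakens all of these moment conditions. Theorem~\ref{thm:converse} and Corollary~\ref{cor:kolmogorov} give converses, and Theorem~\ref{thm:test} covers cases in which $F$ does not exist.

Two older lines of work are closest to \eqref{eq:main}.
\cite{perlman72} uses reverse submartingales to obtain conditions for the consistency of approximate maximum likelihood estimators. They are also necessary under domination hypotheses, that is, integrability assumptions on extrema of the objective.
When $A$ is a single point, \eqref{eq:main} concerns the drift of a real random walk, which \cite{kesten70,erickson73} settle without moment assumptions.
To our knowledge, \eqref{eq:main} is the first such moment criterion for an arbitrary set $A$ without a domination hypothesis. Its proof combines a variant of the inequality of \cite{feige06} with the bounds for U-statistics of \cite{hoeffding63}.

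Section~\ref{sec:det} contains the deterministic part of the argument. Section~\ref{sec:gen} treats general costs, section~\ref{sec:H} the costs $H(d(y,q))$, and section~\ref{sec:power} powers of the metric. Appendix~\ref{sec:examples} gives two examples, and appendix~\ref{sec:aux} two auxiliary lemmas.

\section{Subset Sums of Deterministic Sequences}\label{sec:det}

If finitely many numbers have a negative sum, then so does a fixed proportion of the small subsets that contain the smallest number.

\begin{lemma}\label{lmm:subset}
Let $k\geq1$ and $n\geq4k$. Let $a_0,\dots,a_n\in\R$ satisfy $\sum_{i=0}^na_i<0$ and $a_0=\min_ia_i$. Let $I$ be uniformly distributed on the $k$-element subsets of $\{1,\dots,n\}$. Then
\begin{equation*}
\Pr\Bigl(a_0+\sum_{i\in I}a_i<0\Bigr)\geq\frac1{448}.
\end{equation*}
\end{lemma}

This is a version of Feige's inequality \cite{feige06} for sampling without replacement. The connection between that inequality and signs of subset sums is used in \cite{alon12}; see \cite{milojevic26} for recent developments. Any positive constant would serve our purpose, so we give a short direct proof.

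\begin{proof}
Let $\bar a<0$ be the average of $a_0,\dots,a_n$. If $a_0=\bar a$, all the numbers are equal and the claim is clear. Otherwise set $x_i=(a_i-a_0)/(\bar a-a_0)\geq0$ and $S=\sum_{i\in I}x_i$. Then $\sum_{i=1}^nx_i=n+1$, and $S\leq k+1$ implies $a_0+\sum_{i\in I}a_i\leq(k+1)\bar a<0$. We bound $\Pr(S\leq k+1)$ from below.

Order the numbers so that $x_1\geq\dots\geq x_n$. Set $\ell=\lceil n/(k+1)\rceil$ and $p=n-\ell$. Then $p\geq\lfloor n/2\rfloor\geq2k$ and $p\leq k\ell\leq p+k$. As $1-u\geq4^{-u}$ on $[0,\frac12]$, the event that $I$ avoids $\{1,\dots,\ell\}$ has probability
\begin{equation*}
\prod_{j=0}^{\ell-1}\Bigl(1-\frac k{n-j}\Bigr)\geq\Bigl(1-\frac kp\Bigr)^\ell\geq4^{-k\ell/p}\geq\frac18.
\end{equation*}
We condition on this event for the rest of the proof and show $\Pr(S\leq k+1)\geq\frac1{56}$.

Now $S$ is the sum of $k$ draws without replacement from $p$ numbers in $[0,v]$, where $v=x_\ell$. If $v\leq1$, then $S\leq k$. Assume $v>1$. The $p$ numbers sum to at most $n+1-\ell v=p+1-\ell(v-1)$. Hence,
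\begin{equation*}
\E[S]\leq k+\frac kp-\frac{k\ell}p(v-1)\leq k+\frac32-v\leq k+1-\frac v2.
\end{equation*}
It suffices to show $\Pr(Z\leq v/2)\geq\frac1{56}$ for $Z=S-\E[S]$. Let $\sigma^2=\E[Z^2]$. If $\sigma\leq v$, Cantelli's inequality gives $\Pr(Z\leq v/2)\geq\frac15$.

Assume $\sigma>v$, and let $s^2$ be the variance of a single draw. Then $\sigma^2=ks^2\frac{p-k}{p-1}\geq\frac12ks^2$. By \cite[Theorem 4]{hoeffding63}, the expectation of a continuous convex function of $S$ is at most its value under sampling with replacement. Thus,
\begin{equation*}
\E[Z^4]\leq kv^2s^2+3k^2s^4\leq2v^2\sigma^2+12\sigma^4\leq14\sigma^4.
\end{equation*}
Hölder's inequality gives $\E[|Z|]^2\geq\sigma^6/\E[Z^4]\geq\sigma^2/14$. As $Z$ is centered, we also have $\E[|Z|]=2\E[(-Z)_+]\leq2\sigma\Pr(Z<0)^{1/2}$. Therefore, $\Pr(Z<0)\geq\frac1{56}$.
\end{proof}

\section{Exact Strong Laws for $\cost$-Fréchet Mean Sets}\label{sec:gen}

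In this section, the space $\Q$, the cost $\cost$, and the distribution of $Y$ are arbitrary.

\begin{theorem}\label{thm:main}
Let $A\subset\Q$ and $t\in\R$. Write $N=N_{A,t}(Y)$, $L=L_{A,t}$, and $a_n=\E[(N-n)_+]$. With $C=12000$, for all $n\in\N_0$,
\begin{equation}\label{eq:twosided}
\theta^2\frac{a_n}{1+a_n}\leq\Pr(L>n)\leq C\,\E\Bigl[N\exp\Bigl(-\frac n{CN}\Bigr)\Bigr].
\end{equation}
Here $\infty/(1+\infty)=1$, and the integrand is $0$ for $N=0$ and $\infty$ for $N=\infty$. Consequently:
\begin{enumerate}
\item If $\E[N]<\infty$, then $L<\infty$ almost surely. Otherwise $L=\infty$ almost surely.
\item For every $r>0$, $\E[L^r]<\infty$ if and only if $\E[N^{r+1}]<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We drop $A$ and $t$ from the notation. The first three steps prove the upper bound, for which we may assume $N<\infty$ almost surely.

\medskip\noindent\underline{Step 1.} \emph{A low sample contains a point that many subsamples fail to absorb.}
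For $i\leq j$, let $E_{i,j}$ be the event that $k:=N(Y_i)\geq1$ and that one of the following holds:
\begin{itemize}
\item $j-1<4k$;
\item the sample $(Y_i,(Y_l)_{l\in I})$ is low for a proportion of at least $\frac1{448}$ of the $k$-element sets $I\subset\{1,\dots,j\}\setminus\{i\}$.
\end{itemize}
Suppose that $(Y_1,\dots,Y_j)$ is low. Choose $q\in A$ with $\sum_{l\leq j}(\cost(Y_l,q)-t)<0$, and let $i$ be the index of a smallest summand. This summand is negative, so $N(Y_i)\geq1$. By Lemma~\ref{lmm:subset}, $E_{i,j}$ occurs. Hence,
\begin{equation}\label{eq:union}
\{L>n\}\subset\bigcup_{i\geq1}\ \bigcup_{j\geq\max(i,n+1)}E_{i,j}.
\end{equation}
The union runs over observations and no longer over points of $A$.

\medskip\noindent\underline{Step 2.} \emph{A bound for one observation.}
Fix $i$ and condition on $Y_i=y$, where $k=N(y)\in\N$. The other observations remain independent copies of $Y$. Let $g(y_1,\dots,y_k)$ be the indicator that $(y,y_1,\dots,y_k)$ is low. This kernel is symmetric, and its mean is at most $\theta$ by the definition of $N(y)$. For $u\geq k$, let $U_u$ be its average over all $k$-element subsets of the first $u$ other observations.

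Put $s=\lfloor u/k\rfloor$. Every ordering of these $u$ observations defines $s$ consecutive disjoint blocks of length $k$, and the sum of $g$ over the blocks is binomial. The average of this sum over all orderings is $sU_u$. As in \cite[Section 5]{hoeffding63}, Jensen's inequality gives
\begin{equation*}
\E[e^{sU_u}]\leq(1+(e-1)\theta)^s\leq e^{(e-1)\theta s}.
\end{equation*}
By symmetry, $(U_{u'})_{u'\geq u}$ is a reverse martingale with respect to the exchangeable $\sigma$-fields. Doob's inequality yields
\begin{equation*}
\Pr\bigl(U_{u'}\geq\tfrac1{448}\text{ for some }u'\geq u\bigr)\leq\exp\bigl(-s\bigl(\tfrac1{448}-(e-1)\theta\bigr)\bigr)\leq e^{-\gamma s},
\end{equation*}
where $\gamma=\frac1{2000}$. With $u=\max(i-1,n)$, we conclude
\begin{equation}\label{eq:one}
\Pr\Bigl(\bigcup_{j\geq u+1}E_{i,j}\Bigm|Y_i=y\Bigr)\leq2e^{-\gamma u/k}.
\end{equation}
Indeed, this follows from the previous display if $u\geq4k$, and otherwise the right-hand side exceeds $1$.

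\medskip\noindent\underline{Step 3.} \emph{Summation.}
For $k\geq1$, using $ne^{-\gamma n/(2k)}\leq k/\gamma$,
\begin{equation*}
\sum_{i\geq1}2e^{-\gamma\max(i-1,n)/k}\leq2\Bigl(n+1+\frac k\gamma\Bigr)e^{-\gamma n/k}\leq\frac{6k}\gamma e^{-\gamma n/(2k)}\leq Cke^{-n/(Ck)}.
\end{equation*}
Together with \eqref{eq:union} and \eqref{eq:one}, this proves the upper bound in \eqref{eq:twosided}.

\medskip\noindent\underline{Step 4.} \emph{The lower bound.}
Let $B_j$ be the event that $(Y_1,\dots,Y_j)$ is low. If $N(y)\geq j$, then $(Y_1,\dots,Y_{j-1},y)$ is low with probability greater than $\theta$. Thus, $\Pr(B_j\cap\{N(Y_j)\geq j\})\geq\theta\,\Pr(N\geq j)$. As $\sum_{j>n}\Pr(N\geq j)=a_n$, Lemma~\ref{lmm:second} gives the lower bound.

\medskip\noindent\underline{Step 5.} \emph{The consequences.}
If $\E[N]<\infty$, the upper bound tends to $0$ by dominated convergence. Otherwise $\Pr(L=\infty)\geq\theta^2$. The event $\{L=\infty\}$ is invariant under finite permutations of the observations, so the Hewitt--Savage law gives (i).

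For (ii), recall that $\E[L^r]<\infty$ if and only if $\sum_{n\geq1}n^{r-1}\Pr(L>n)<\infty$. By (i), both conditions in (ii) imply $a_0<\infty$, and then the lower bound is at least $\theta^2a_n/(1+a_0)$. The sums $\sum_{n\geq1}n^{r-1}(k-n)_+$ and $\sum_{n\geq1}n^{r-1}ke^{-n/(Ck)}$ are both of exact order $k^{r+1}$ as $k\to\infty$. Now (ii) follows from \eqref{eq:twosided}.
\end{proof}

\begin{remark}
Part (ii) is an analog of the theorem of \cite{baum65} for sample means. The proof works for every smaller $\theta>0$. The theorem fails for $\theta=\frac12$: if $A=\{q\}$, $t=0$, and $\cost(Y,q)$ is uniform on $\{-1,1\}$, then $N\leq1$ but $L=\infty$.
\end{remark}

The next lemma provides explicit bounds on absorption times. The ratio in its second part is the integrand of the test in \cite{erickson73}.

\begin{lemma}\label{lmm:bounds}
Let $A\subset\Q$ be nonempty, $t\in\R$, and $y\in\Y$.
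\begin{enumerate}
\item Let $\psi\colon A\to(0,\infty)$ and $k_0\in\N$ satisfy $\Pr(F_k\geq t+\psi\text{ on }A)\geq1-\theta$ for all $k\geq k_0$. Then
\begin{equation*}
N_{A,t}(y)\leq k_0+1+\sup_{q\in A}\frac{(t-\cost(y,q))_+}{\psi(q)}.
\end{equation*}
\item If $q\in A$ and $x:=t-\cost(y,q)>0$, then
\begin{equation*}
N_{A,t}(y)\geq\frac x{2\,\E[\min((\cost(Y,q)-t)_+,x)]}.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k\geq k_0$ be at least the supremum. With probability at least $1-\theta$, we have $\cost(y,q)-t+k(F_k(q)-t)\geq0$ for all $q\in A$.

(ii) Let $k$ be smaller than the right-hand side. By Markov's inequality, with probability at least $\frac12$ we have $\sum_{i\leq k}\min((\cost(Y_i,q)-t)_+,x)<x$. On this event no summand is truncated, so $(y,Y_1,\dots,Y_k)$ is low.
\end{proof}

For the rest of this section, fix a set $M\subset\Q$ and a point $m\in M$. We normalize the cost so that $\cost(\cdot,m)=0$. This is done by subtracting $\cost(\cdot,m)$, which changes neither $M_n$ nor $W_n$. Set $A_\delta:=\{q\in\Q\mid d(q,M)\geq\delta\}$.

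\begin{assumptions}\mbox{}
\begin{itemize}
\item \textsc{Absorption}: For every $\delta>0$ there is $t>0$ with $\E[N_{A_\delta,t}(Y)]<\infty$.
\item \textsc{ValueAbsorption}: $\E[N_{\Q,-t}(Y)]<\infty$ for every $t>0$.
\end{itemize}
\end{assumptions}

\begin{theorem}\label{thm:haus}\mbox{}
\begin{enumerate}
\item \textsc{Absorption} holds if and only if $d_\subset(W_n,M)\asto0$ for every relaxation sequence. In this case also $d_\subset(M_n,M)\asto0$.
\item \textsc{ValueAbsorption} holds if and only if $\inf F_n\asto0$.
\item Both conditions hold if and only if, for every relaxation sequence,
\begin{equation*}
d_\subset(M_n,M)\asto0\qquad\text{and}\qquad\inf F_n\asto0.
\end{equation*}
\end{enumerate}
\end{theorem}

If the original cost is integrable and $M=\argmin F$, the convergence in (ii) says that $\inf F_n\to\inf F$ for the original cost.

\begin{proof}
We begin with an observation.
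\begin{itemize}
\item[$(*)$] Let $B_1,B_2,\ldots\subset\Q$ satisfy $\E[N_{B_i,t}(Y)]=\infty$ for all $i$ and all $t>0$. Then there is a relaxation sequence such that, almost surely, each $B_i$ meets $W_n$ for infinitely many $n$.
\end{itemize}
Indeed, $L_{B_i,1/j}=\infty$ almost surely by Theorem~\ref{thm:main}. So we can choose $0=n_0<n_1<\dots$ such that, with probability at least $1-2^{-j}$, each $i\leq j$ has an $n\in(n_{j-1},n_j]$ with $\inf_{B_i}F_n<1/j$. Set $\epsilon_n=1/j$ for $n\in(n_{j-1},n_j]$ and apply the Borel--Cantelli lemma.

(i) If $n>L_{A_\delta,t}$ and $\epsilon_n<t$, then $W_n\cap A_\delta=\emptyset$. Hence, \textsc{Absorption} and Theorem~\ref{thm:main} imply convergence. If \textsc{Absorption} fails for some $\delta$, apply $(*)$ to $A_\delta$.

(ii) As $\inf F_n\leq F_n(m)=0$, convergence means that $L_{\Q,-t}<\infty$ for all rational $t>0$. Apply Theorem~\ref{thm:main}.

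(iii) By (i) and (ii), it remains to deduce the convergence of $W_n$ from the two displayed limits. Choose $n_1<n_2<\dots$ with $\Pr(\sup_{n>n_j}|\inf F_n|>1/j)\leq2^{-j}$. Set $\epsilon_n'=1/j$ for $n\in(n_j,n_{j+1}]$ and $\epsilon'_n=1$ for $n\leq n_1$. Almost surely, $\inf F_n\geq-\epsilon_n'$ for all large $n$. For these $n$, the set $W_n$ formed with $\epsilon_n$ is contained in the set $M_n$ formed with $\epsilon_n+\epsilon_n'$.
\end{proof}

\begin{theorem}\label{thm:outer}
Let $\Q$ be separable, and set
\begin{equation*}
M^*:=\{q\in\Q\mid\E[N_{\ball_\delta(q),t}(Y)]=\infty\text{ for all }\delta,t>0\}.
\end{equation*}
For every relaxation sequence, almost surely,
\begin{equation*}
\outerlim_{n\to\infty}M_n\subset\outerlim_{n\to\infty}W_n\subset M^*.
\end{equation*}
For some relaxation sequence, the second inclusion is almost surely an equality.
\end{theorem}

\begin{proof}
Take a countable base of open balls. Call a ball $B$ of the base \emph{transient} if $\E[N_{B,t}(Y)]<\infty$ for some $t>0$. Since $N_{A,t}$ is non-decreasing in $A$, the union of the transient balls is $\Q\setminus M^*$. By Theorem~\ref{thm:main}, almost surely each transient ball meets only finitely many $W_n$. This proves the inclusions. For equality, apply $(*)$ to the remaining balls of the base.
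\end{proof}

Under local regularity, the condition on the minimal values can be dropped.

\begin{assumptions}\mbox{}
\begin{itemize}
\item \textsc{LocalRegularity}: The cost is lower semi-continuous in $q$, each $\cost(Y,q)$ is integrable, and $\inf_q\cost(Y,q)>-\infty$ almost surely. The set $M=\argmin F$ is compact, and each of its points has a neighborhood $U$ with $\E[\inf_{q\in U}\cost(Y,q)]>-\infty$.
\end{itemize}
\end{assumptions}

\begin{corollary}\label{cor:exact}
Assume \textsc{LocalRegularity}. Then $d_\subset(M_n,M)\asto0$ for every relaxation sequence if and only if \textsc{Absorption} holds.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:haus}, it suffices to show that convergence of the sets implies $\inf F_n\to0$. We use Wald's covering argument. Let $t>0$. As $F=0$ on $M$, monotone convergence gives each point of $M$ an open ball $B$ around it with $\E[\inf_{q\in B}\cost(Y,q)]>-t$. Finitely many of these balls cover $M$, and their union $U$ contains $\Q\setminus A_\delta$ for some $\delta>0$. By the classical strong law, $\inf_UF_n>-t$ eventually. For $\epsilon_n=1/n$, the set $M_n$ is nonempty and eventually contained in $U$. Thus, $-t-1/n\leq\inf F_n\leq0$ eventually, almost surely.
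\end{proof}

\begin{remark}
In a Heine--Borel space, the hypotheses of \cite[Theorem 3.5]{schoetz22} make $F$ lower semi-continuous and coercive. They therefore imply \textsc{LocalRegularity}, and by Corollary~\ref{cor:exact} they imply \textsc{Absorption}. Outside such spaces, that theorem assumes a compactness property of the random sets $M_n$ for one given relaxation sequence. We make no assumption of this kind.
\end{remark}

\section{Strong Laws and Converses for $H$-Fréchet Mean Sets}\label{sec:H}

Let $\Y=\Q$ be separable and fix $o\in\Q$. Let $H\colon[0,\infty)\to[0,\infty)$ be continuous, non-decreasing, and unbounded, with $H(0)=0$. We use the cost $\cost(y,q)=H(d(y,q))-H(d(y,o))$ and write $R=d(Y,o)$ and $R_i=d(Y_i,o)$. Define
\begin{equation*}
\psi(q):=1+H\bigl(\tfrac12d(q,o)\bigr),\qquad w(y):=\sup_{q\in\Q}\frac{H(d(y,o))-H(d(y,q))}{\psi(q)}\geq0.
\end{equation*}
The \emph{pull} $w(y)$ compares the gain for $y$ when $o$ is replaced by $q$ with the loss for an observation near $o$. If $w(Y)$ is integrable, then $F(q)\in(-\infty,\infty]$ is defined for all $q$, and we set $M=\argmin F$.

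\begin{assumptions}\mbox{}
\begin{itemize}
\item \textsc{Pull}: $\E[w(Y)]<\infty$.
\item \textsc{HeineBorel}: Closed balls of $\Q$ are compact.
\item \textsc{UpperBound}: $\sup_{q\in B}|\cost(Y,q)|$ is integrable whenever $B$ is bounded.
\item \textsc{Approachable}: $M\neq\emptyset$, and $\inf_{A_\delta}F>\inf F$ for all $\delta>0$.
\item \textsc{Growth}: $\sup_{q\in\Q}\E[\cost(Y,q)_+]/\psi(q)<\infty$.
\end{itemize}
\end{assumptions}

The second, third, and fourth of these conditions are taken from \cite{schoetz22}.

\begin{theorem}\label{thm:pull}\mbox{}
\begin{enumerate}
\item Assume \textsc{Pull}. Assume either \textsc{HeineBorel}, or both \textsc{UpperBound} and \textsc{Approachable}. Then $M\neq\emptyset$, $\inf F$ is finite, and for every relaxation sequence
\begin{equation*}
d_\subset(M_n,M)\asto0,\qquad\inf F_n\asto\inf F.
\end{equation*}
Moreover, for $m\in M$ and $\delta>0$ there are $t,K\in(0,\infty)$ such that the absorption times of the cost $\cost-\cost(\cdot,m)$ satisfy
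\begin{equation}\label{eq:Nbound}
N_{A_\delta,t}(y)\leq K\bigl(1+w(y)+\cost(y,m)_+\bigr).
\end{equation}
\item Assume \textsc{Growth}. If \textsc{Pull} fails, then $\liminf_n\inf F_n=-\infty$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Steps 1 to 3 prove (i), and step 4 proves (ii).

\medskip\noindent\underline{Step 1.} \emph{Distant points.}
Choose $\rho$ with $\Pr(R\leq\rho)-\E[w(Y)\ind_{\{R>\rho\}}]>\frac12$. If $d(q,o)\geq2\rho$, then
\begin{equation*}
\cost(Y,q)\geq\psi(q)\bigl(\ind_{\{R\leq\rho\}}-w(Y)\ind_{\{R>\rho\}}\bigr)-1-H(\rho).
\end{equation*}
Hence, almost surely for all large $n$,
\begin{equation}\label{eq:far}
\min(F(q),F_n(q))\geq\tfrac12\psi(q)-1-H(\rho)\qquad\text{whenever }d(q,o)\geq2\rho.
\end{equation}
Also $\cost(y,q)\geq-w(y)\psi(q)$ everywhere. So $F$ is bounded below, coercive, and lower semi-continuous by Fatou's lemma. As $F(o)=0$, its infimum is finite. In particular, \textsc{HeineBorel} implies \textsc{Approachable}.

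\medskip\noindent\underline{Step 2.} \emph{Bounded sets.}
Let $B$ be closed and bounded. We claim $\liminf_n\inf_BF_n\geq\inf_BF$ almost surely.

Under \textsc{HeineBorel}, let $s<\inf_BF$. By monotone convergence and compactness, finitely many balls $B'$ with $\E[\inf_{q\in B'}\cost(Y,q)]>s$ cover $B$. Apply the classical strong law to each of them.

Under \textsc{UpperBound}, we argue as in \cite{rao62}. Let $G=\sup_{q\in B}|\cost(\cdot,q)|$ and $\eta>0$. By separability and local uniform continuity of $H$, there is a countable partition of $\Q$ into bounded Borel sets on which each $\cost(\cdot,q)$, $q\in B$, oscillates by at most $\eta$. Keep finitely many cells such that the rest $D$ satisfies $\E[G(Y)\ind_D(Y)]<\eta$. The function $G$ is bounded on the kept cells. The strong law for their frequencies and for $G\ind_D$ gives $\limsup_n\sup_B|F_n-F|\leq4\eta$, which proves the claim.

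\medskip\noindent\underline{Step 3.} \emph{Absorption times.}
Let $m\in M$. Then $\cost(Y,m)$ is integrable and $F_n(m)\to\inf F$. Let $A$ be closed and nonempty, and let $t<\inf_AF-\inf F$. Use \eqref{eq:far} outside a large ball, and step 2 inside it, where $\psi$ is bounded. We obtain a constant $\eta>0$ such that, almost surely for all large $n$,
\begin{equation*}
F_n-F_n(m)\geq t+\eta\psi\qquad\text{on }A.
\end{equation*}
By Lemma~\ref{lmm:bounds} (i) and $\psi\geq1$, there is $k_0$ with
\begin{equation*}
N_{A,t}(y)\leq k_0+1+\eta^{-1}\bigl(|t|+w(y)+\cost(y,m)_+\bigr).
\end{equation*}
For $A=A_\delta$ and small $t>0$, this gives \eqref{eq:Nbound} and \textsc{Absorption}; the case $A_\delta=\emptyset$ is trivial. For $A=\Q$ and $t<0$, it gives \textsc{ValueAbsorption}. Theorem~\ref{thm:haus} yields (i).

\medskip\noindent\underline{Step 4.} \emph{Necessity.}
Suppose $\liminf_n\inf F_n>t$ with positive probability for some $t<0$. Then $\E[N_{\Q,t}(Y)]<\infty$ by Theorem~\ref{thm:main}, applied to $\cost$ itself. By \textsc{Growth}, $\E[(\cost(Y,q)-t)_+]\leq K\psi(q)$ for a constant $K$. Lemma~\ref{lmm:bounds} (ii) gives $t-\cost(y,q)\leq2K\psi(q)N_{\Q,t}(y)$ for all $q$. Thus, $w\leq|t|+2KN_{\Q,t}$, and \textsc{Pull} holds.
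\end{proof}

\begin{remark}\label{rem:pull}\mbox{}
\begin{itemize}
\item On \textsc{Pull}: We always have $w(y)\leq H(d(y,o))$. If $H$ is concave, then $w\leq2$. If $H(x)=\int_0^xh(u)\,\mathrm du$ with $h$ non-decreasing, then $-\cost(y,q)\leq d(q,o)\,h(d(y,o))$ and $\psi$ grows at least linearly. In this case $\E[h(R)]<\infty$ for a single point $o$ implies \textsc{Pull}. So in Heine--Borel spaces, the conditions \textsc{Additivity} and \textsc{InfiniteIncrease} of \cite[Corollary 4.4]{schoetz22} are not needed, and neither is the integrability of all increments in \cite[Theorem 3.3]{aveni24} when the loss is fixed. Appendix~\ref{ssec:orth} shows that \textsc{Pull} is strictly weaker than $\E[h(R)]<\infty$, even for $H(x)=x^2$.
\item On \textsc{Approachable}: For strictly increasing $H$, it follows from \textsc{Pull} in the spaces of \cite[Definition 2.1]{jaffe24}. There, bounded sequences have weakly convergent subsequences, distances are weakly lower semi-continuous, and weak convergence together with convergence of the distance to one point implies convergence in $d$. A minimizing sequence of $F$ is bounded by \eqref{eq:far}, so it has a subsequence $(q_j)$ with a weak limit $q$. Fatou's lemma shows that $q\in M$ and that $\liminf_jd(y,q_j)=d(y,q)$ for almost every $y$. Hence, a further subsequence converges to $q$ in $d$.
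\end{itemize}
\end{remark}

For the rest of this section, let $H(x)=\int_0^xh(u)\,\mathrm du$ with $h\geq0$ non-decreasing. We study the case $\E[h(R)]=\infty$.

\begin{assumptions}\mbox{}
\begin{itemize}
\item \textsc{LengthSpace}: The distance between two points is the infimum of the lengths of the paths joining them.
\item \textsc{ExponentialBound}: There is $b<\infty$ with $h(x+1)\leq b(1+h(x))$ for all $x\geq0$.
\item \textsc{Balance}: There are $\kappa\in(0,1]$ and Borel sets $D_1,\dots,D_\ell$ with $\Pr(Y\in D_j\mid R)\geq\kappa$ almost surely for all $j$. Moreover, for each $q\in\Q$ there is $j$ such that $d(y,q)\geq d(y,o)+\kappa\,d(q,o)$ for all $y\in D_j$.
\end{itemize}
\end{assumptions}

We use \textsc{LengthSpace} as follows. If $d(q,y)>\delta$, then an almost shortest path from $q$ to $y$ contains a point $q'$ with $d(q,q')=\delta$ and with $d(q',y)$ as close to $d(q,y)-\delta$ as we wish.

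\begin{theorem}\label{thm:converse}
Assume \textsc{LengthSpace}, \textsc{ExponentialBound}, and $\E[h(R)]=\infty$. For every relaxation sequence, almost surely, every bounded set is disjoint from $M_n$ for infinitely many $n$.
\end{theorem}

\begin{proof}
Let $\rho\in\N$, $K=(1+b)^{\rho+1}$, and $X_i=1+h(R_i)$. Suppose $d(q,o)\leq\rho$ and $R_n>\rho+1$. Choose $q'$ with $d(q,q')=1$ and $d(q',Y_n)\leq d(q,Y_n)-\frac12$. Then
\begin{align*}
n\bigl(F_n(q)-F_n(q')\bigr)&\geq\tfrac12h(R_n-\rho-1)-\sum_{i<n}h(R_i+\rho+1)\\
&\geq\frac{X_n}{2K}-\frac12-K\sum_{i<n}X_i.
\end{align*}
By Lemma~\ref{lmm:trunc} (ii) and $X_i\geq1$, almost surely there are infinitely many $n$ for which $R_n>\rho+1$ and the last expression exceeds $n$. If also $\epsilon_n<1$, no $q$ with $d(q,o)\leq\rho$ belongs to $M_n$.
\end{proof}

For faster growing $H$, extreme observations on different sides of $o$ can hold each other in check, and the strong law can hold with $\E[h(R)]=\infty$. Extend $H$ by $0$ to the negative axis, which keeps it convex. For $\delta>0$, with $0/0=0$, define
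\begin{gather*}
\Delta_\delta(x):=H(x+\delta)-H(x),\qquad\mu_\delta(x):=\E[\min(\Delta_\delta(R),x)],\\
J_\delta:=\E\left[\frac{\Delta_\delta(R-\delta)}{\mu_\delta(\Delta_\delta(R-\delta))}\right].
\end{gather*}

\begin{theorem}\label{thm:test}
Assume \textsc{LengthSpace}, \textsc{Balance}, and $\E[h(R)]=\infty$. Form $W_n$ with $m=o$. Then $d_\subset(W_n,\{o\})\asto0$ for every relaxation sequence if and only if $J_\delta<\infty$ for all $\delta>0$. In this case also $d_\subset(M_n,\{o\})\asto0$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:haus}, we have to show that the integral condition is equivalent to \textsc{Absorption} for $M=\{o\}$. As $\Delta_\delta(R)\geq\delta h(R)$ has infinite mean, Lemma~\ref{lmm:trunc} applies to every $\mu_\delta$. Fix $\delta>0$ and set $X(y)=\Delta_\delta(d(y,o)-\delta)$.

Assume \textsc{Absorption}. Since $N_{A,t}$ is non-decreasing in $t$, $N_{A_\delta,0}(Y)$ is integrable. Let $d(y,o)>\delta$. There are points $q$ with $d(q,o)=\delta$ and $-\cost(y,q)$ arbitrarily close to $X(y)$. They satisfy $\cost(Y,q)_+\leq\Delta_\delta(R)$. Lemma~\ref{lmm:bounds} (ii) gives $X(y)/\mu_\delta(X(y))\leq2N_{A_\delta,0}(y)$. The same ratio is bounded on $\{d(y,o)\leq\delta\}$. Hence, $J_\delta<\infty$.

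Conversely, assume $J_{\kappa\delta}<\infty$. Set $X'(y)=\Delta_{\kappa\delta}(d(y,o))$ and $\mu=\mu_{\kappa\delta}$. Convexity gives $X(Y)\leq\kappa^{-1}\Delta_{\kappa\delta}(R-\kappa\delta)$. Since $\mu(x)$ and $x/\mu(x)$ are non-decreasing,
\begin{equation}\label{eq:J}
\E\bigl[X(Y)/\mu(X(Y))\bigr]\leq J_{\kappa\delta}/\kappa<\infty.
\end{equation}
For $q\in A_\delta$ and the index $j$ given by \textsc{Balance}, convexity also gives
\begin{equation}\label{eq:convex}
\cost(y,q)\geq\frac{d(q,o)}\delta\bigl(X'(y)\ind_{D_j}(y)-X(y)\bigr)\qquad\text{for all }y.
\end{equation}

Let $K=8\ell/(\kappa\theta)$. For $x>0$, put $k=\lceil Kx/\mu(x)\rceil\leq(K+1)x/\mu(x)$. The sum $S_j=\sum_{i\leq k}\min(X'(Y_i),x)\ind_{D_j}(Y_i)$ has mean $s_j\geq\kappa Kx\geq6x$ and variance at most $xs_j$. Chebyshev's and Markov's inequalities yield
\begin{equation*}
\Pr(S_j<3x)\leq\frac{4x}{s_j}\leq\frac\theta{2\ell},\qquad
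\Pr\Bigl(\sum_{i\leq k}X(Y_i)\geq x\Bigr)\leq(K+1)\frac{\E[\min(X(Y),x)]}{\mu(x)}.
\end{equation*}
By \eqref{eq:J} and Lemma~\ref{lmm:trunc}, there is $x_0>0$ such that, for all $x\geq x_0$, the last bound is at most $\theta/2$ and $k+1\leq x$.

Given $y$, take $x=\max(x_0,X(y))$. By \eqref{eq:convex}, with probability at least $1-\theta$,
\begin{equation*}
\cost(y,q)+\sum_{i\leq k}\cost(Y_i,q)\geq3x-x-x\geq k+1\qquad\text{for all }q\in A_\delta.
\end{equation*}
Thus, $N_{A_\delta,1}(y)\leq(K+1)\max\bigl(x_0/\mu(x_0),X(y)/\mu(X(y))\bigr)$, which is integrable by \eqref{eq:J}.
\end{proof}

\section{Strong Laws and Converses for $\alpha$-Fréchet Mean Sets}\label{sec:power}

We specialize section~\ref{sec:H} to $H(x)=x^\alpha$ with $\alpha>0$. Up to a factor between $1$ and $2^\alpha$, the pull equals
\begin{equation*}
w_\alpha(y):=\sup_{q\in\Q}\frac{d(y,o)^\alpha-d(y,q)^\alpha}{1+d(q,o)^\alpha}.
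\end{equation*}
We have $w_\alpha\leq1$ for $\alpha\leq1$, and $w_\alpha(y)\leq\alpha\,d(y,o)^{\alpha-1}$ for $\alpha>1$. So the moment conditions of \cite[Corollaries 5.1 and 5.2]{schoetz22} imply that of the next statement, which is a special case of Theorem~\ref{thm:pull}.

\begin{corollary}\label{cor:power}
Let $\alpha>0$ and assume \textsc{HeineBorel}.
\begin{enumerate}
\item If $\E[w_\alpha(Y)]<\infty$, then $M\neq\emptyset$, $d_\subset(M_n,M)\asto0$, and $\inf F_n\asto\inf F\in\R$.
\item If $\E[w_\alpha(Y)]=\infty$ and \textsc{Growth} holds, then $\liminf_n\inf F_n=-\infty$ almost surely.
\end{enumerate}
\end{corollary}

In length spaces, the moment of order $\alpha-1$ is necessary for each individual distribution. The following form of Kolmogorov's theorem applies, for instance, to every complete connected Riemannian manifold of finite dimension.

\begin{corollary}\label{cor:kolmogorov}
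Let $\alpha>1$. Assume \textsc{HeineBorel} and \textsc{LengthSpace}, and fix a relaxation sequence. The following are equivalent:
\begin{enumerate}
\item $\E[d(Y,o)^{\alpha-1}]<\infty$.
\item There is a nonempty bounded set $B$ with $d_\subset(M_n,B)\asto0$.
\item With positive probability, $\bigcup_{n\geq n_0}M_n$ is bounded for some $n_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Corollary~\ref{cor:power} and \eqref{eq:far} show that (i) implies (ii) with $B=M$. Clearly, (ii) implies (iii). Each $F_n$ is continuous and coercive, so $M_n\neq\emptyset$. As $h(x)=\alpha x^{\alpha-1}$ satisfies \textsc{ExponentialBound}, Theorem~\ref{thm:converse} shows that (iii) implies (i).
\end{proof}

Finally, Theorem~\ref{thm:main} controls the time $T_\delta:=\sup\{n\mid M_n\cap A_\delta\neq\emptyset\}$ of the last error of size $\delta$.

\begin{corollary}
Let $\delta,r>0$. If $\alpha>1$, assume $\E[d(Y,o)^{(\alpha-1)(r+1)}]<\infty$. Assume \textsc{HeineBorel} or \textsc{Approachable}. Then $\E[T_\delta^r]<\infty$. If $\alpha\leq1$, then $\Pr(T_\delta>n)$ decays exponentially in $n$.
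\end{corollary}

\begin{proof}
We have $|\cost(y,q)|\leq d(q,o)^\alpha$ for $\alpha\leq1$, and $|\cost(y,q)|\leq\alpha\,d(q,o)(d(y,o)+d(q,o))^{\alpha-1}$ for $\alpha>1$. So \textsc{Pull} and \textsc{UpperBound} hold. By \eqref{eq:Nbound}, $N_{A_\delta,t}(y)$ is bounded in the first case, and at most a multiple of $1+d(y,o)^{\alpha-1}$ in the second. Furthermore, $T_\delta\leq\max(L_{A_\delta,t},n_0)$, where $n_0$ is such that $\epsilon_n<t$ for all $n>n_0$. Apply Theorem~\ref{thm:main}.
\end{proof}

\appendix

\section{Examples}\label{sec:examples}

\subsection{Outliers in Orthogonal Directions}\label{ssec:orth}

Let $(e_j)_{j\in\N}$ be the standard basis of $\ell^2$, and let $j\leq z_j\leq j4^{j-1}$. The space $\Q=\{0\}\cup\{je_j,z_je_j\mid j\in\N\}$ satisfies \textsc{HeineBorel}, because its bounded subsets are finite. Let $\Pr(Y=z_je_j)=4^{-j}$ and $\Pr(Y=0)=\frac23$. Take $\alpha=2$ and $o=0$.

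Then $\cost(y,q)=\|q\|^2-2\langle y,q\rangle\leq\|q\|^2$, so \textsc{Growth} holds. For $x\in\{j,z_j\}$, we have $F(xe_j)=x^2-2x4^{-j}z_j\geq x^2/2$. Hence, $F$ is finite and coercive, and $M=\{0\}$. In the supremum defining $w_2(z_je_j)$, only $q=je_j$ and $q=z_je_j$ give positive values, and we find $z_j/(2j)\leq w_2(z_je_j)\leq2z_j/j$. By Corollary~\ref{cor:power},
\begin{equation*}
d_\subset(M_n,\{0\})\asto0\quad\Longleftrightarrow\quad\sum_{j\geq1}\frac{4^{-j}z_j}j<\infty.
\end{equation*}
Indeed, if the series diverges, then $\inf F_n\to-\infty$ along a subsequence. As $F_n\to F$ on finite sets, the nonempty sets $M_n$ leave every bounded set along this subsequence.

For $z_j=4^{j-1}/j$, the strong law holds although $\E[d(Y,o)]=\infty$. For $z_j=j4^{j-1}$, it fails although $F$ is finite and has a unique, well-separated minimizer.

\subsection{Gaussian Data without a Population Objective}

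Let $Y$ be standard normal in $\R^s$ and $o=0$. Let $H$ be any convex loss with $\E[h(R)]=\infty$, for example $H(x)=\exp(x^3)-1$. For this example, both the positive and the negative part of $\cost(Y,q)$ have infinite mean whenever $q\neq0$. So $F$ does not exist.

Choose unit vectors $u_1,\dots,u_\ell$ such that every direction is within angle $\pi/6$ of one of them. Let $D_j$ be the cone of vectors within angle $\pi/6$ of $u_j$. By rotation invariance, $\Pr(Y\in D_j\mid R)$ is a positive constant. If $-q\in D_j$ and $y\in D_j$, then
\begin{equation*}
\|y-q\|^2\geq\|y\|^2+\|y\|\|q\|+\|q\|^2\geq\bigl(\|y\|+\tfrac12\|q\|\bigr)^2.
\end{equation*}
Thus, \textsc{Balance} holds.

Let $G(u)=\Pr(R\geq u)$. As $\Delta_\delta$ is non-decreasing, $\mu_\delta(\Delta_\delta(u))\geq\Delta_\delta(u)G(u)$. For $u\geq0$, $G(u)$ is at least a positive multiple of $e^{-u^2/2}/(1+u)$. Hence, for a constant $K$,
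\begin{equation*}
J_\delta\leq\E\Bigl[\frac1{G(R-\delta)}\Bigr]\leq1+K\int_\delta^\infty(1+u)u^{s-1}e^{-\delta u+\delta^2/2}\,\mathrm du<\infty.
\end{equation*}
By Theorem~\ref{thm:test}, the empirical $H$-Fréchet means converge to $0$ almost surely, however fast $H$ grows.

\section{Auxiliary Results}\label{sec:aux}

The first lemma is a standard second moment estimate.

\begin{lemma}\label{lmm:second}
Let $Z\colon\Y\to[0,\infty]$ be measurable and $p\in(0,1]$. Let $B_j$ be events with $\Pr(B_j\cap\{Z(Y_j)\geq j\})\geq p\,\Pr(Z(Y)\geq j)$ for all $j\in\N$. Set $a_n=\sum_{j>n}\Pr(Z(Y)\geq j)$. Then
\begin{equation*}
\Pr\Bigl(\bigcup_{j>n}B_j\Bigr)\geq p^2\frac{a_n}{1+a_n}.
\end{equation*}
\end{lemma}

\begin{proof}
We may assume $a_n>0$. For $n'>n$, let $V$ be the number of $j\in(n,n']$ with $Z(Y_j)\geq j$, and let $V'\leq V$ count those for which $B_j$ also occurs. With $a=\E[V]$, we have $\E[V']\geq pa$, and $\E[V'^2]\leq\E[V^2]\leq a+a^2$ by independence. The Cauchy--Schwarz inequality gives $\Pr(V'>0)\geq p^2a/(1+a)$. Let $n'\to\infty$.
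\end{proof}

The second lemma collects known facts from the theory of \cite{kesten70,erickson73}. Part (ii) is due to Kesten.

\begin{lemma}\label{lmm:trunc}
Let $X_1,X_2,\dots$ be independent and identically distributed in $[0,\infty)$ with $\E[X_1]=\infty$. Set $\mu(x)=\E[\min(X_1,x)]$. On $(0,\infty)$, the functions $\mu(x)$ and $x/\mu(x)$ are continuous and non-decreasing, $0<\mu(x)\leq x$, and $\mu(x)\to\infty$ as $x\to\infty$. Furthermore:
\begin{enumerate}
\item If $X\geq0$ is a random variable with $\E[X/\mu(X)]<\infty$, then $\E[\min(X,x)]/\mu(x)\to0$ as $x\to\infty$.
\item Almost surely, for every $K\geq1$, there are infinitely many $n$ with $X_n>K\sum_{i<n}X_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statements follow from the concavity of $\mu$ and monotone convergence.

(i) By the two monotonicity properties, $\min(X,x)/\mu(x)\leq X/\mu(X)$. The left-hand side tends to $0$ pointwise, so dominated convergence applies.

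(ii) The conclusion of (i) is false for $X=X_1$. Hence, $Z(x):=x/(2K\mu(x))$ satisfies $\E[Z(X_1)]=\infty$. If $Z(x)\geq n$, then
\begin{equation*}
\Pr\Bigl(\sum_{i<n}X_i\geq\frac xK\Bigr)\leq\Pr\Bigl(\sum_{i<n}\min(X_i,x)\geq\frac xK\Bigr)\leq\frac{Kn\mu(x)}x\leq\frac12.
\end{equation*}
By Lemma~\ref{lmm:second} with $p=\frac12$, infinitely many of the events $\{X_n>K\sum_{i<n}X_i\}$ occur with probability at least $\frac14$. By the Hewitt--Savage law, this probability is $1$. Intersect over $K\in\N$.
\end{proof}

\end{document}
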